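# Proximity Operator of a Sum of Local Functions below the $N^{3/2}$ Barrier; Application to Depth Map Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a sum of $N$ bounded convex functions, each involving a bounded number of bounded variables, arranged on a pixel grid or a planar graph. We show that it can be minimized to accuracy $\varepsilon$ in $N^{35/24+o(1)}\log^{O(1)}(1/\varepsilon)$ operations, using only function values. The algorithm is randomized, works in exact real arithmetic and uses fast matrix multiplication. The result covers the proximity operator of the isotropic total variation with pixelwise constraints, planar linear programs with sparse rows, and convex depth map estimation with a fixed number of labels. To our knowledge, the best previous exponent at high accuracy for these problems was $3/2$. The gain comes from merging the terms inside small tiles, so that the number of iterations depends on the total perimeter of the tiles instead of their area.**

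***Index Terms*—Proximity operator, splitting, isotropic total variation, interior point method, nested dissection, planar linear programming.**

## I. Introduction

**Splitting and merging –** Many problems in image processing have the form

$$\underset{x}{\text{minimize}}\quad F(x)=\sum_{e\in E} f_e(x_{S_e}),\tag{1}$$

where each of the $N=|E|$ convex terms involves a small set $S_e$ of neighboring pixels. Evaluating the proximity operator of such a sum is again a problem of this form. Pustelnik and Condat [1] argued that terms should be merged whenever possible. They proved that

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g\tag{2}$$

when $g$ is a sum of support functions of differences along the edges of a graph and $h$ applies one convex function to every vertex (see also [2]). They then observed that using (2) accelerates depth map estimation. Two questions remain. Can one merge terms for which no such formula is available, like those of the isotropic total variation [3]? And does merging improve the worst-case complexity?

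**Known bounds at high accuracy –** The general guarantees for proximal splitting [4] are polynomial in $1/\varepsilon$. We are interested in bounds polynomial in $\log(1/\varepsilon)$. For terms as in (2), and for other submodular terms of bounded arity, such bounds follow from almost linear-time flow algorithms [5], [6]. For general terms, one uses an interior point method [7] with about $\sqrt N$ iterations, and solves its linear systems by nested dissection [8].

The best bound of this kind that we know is due to Dong, Goranci, Li, Sachdeva and Ye [9]. For linear programs with separators of size $O(N^\alpha)$, it is $N+N^{1/2+2\alpha}$, up to logarithms. This gives $N^{3/2}$ in the plane and $N^{11/6}$ in three dimensions. It applies to Euclidean norms through polyhedral approximation [10]. The recent algorithm of [11], for terms with two variables, also has exponent $3/2$ on sparse graphs. In the plane, this exponent is the cost of $\sqrt N$ passes over the data.

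**Contribution –** We lower the exponent $1/2+2\alpha$ by $(1-\alpha)/12$, for every $\alpha\in[1/2,1)$ and for arbitrary bounded convex terms of bounded arity. In the plane, we obtain $35/24<1.459$.

The idea is to merge the terms of a tile and to minimize out its interior variables. The merged function depends only on the boundary of the tile. Its epigraph therefore has a barrier whose parameter is of the order of the perimeter. This barrier is expensive, but it has to be evaluated only rarely.

The tools are borrowed:

- The barrier is the universal barrier [7], [12], [13]. Its link with sampling is studied in [14], and it is applied to the terms of a sum in [15].
- Path following with an exponential potential and lazy dyadic updates comes from [16]–[18].
- Low-rank updates of a nested dissection are used in [9].

What is new is their use after the elimination of the tile interiors, and the resulting bound. Section II states the result, Section III gives examples, and Section IV presents the application and the algorithm. The analysis is in Section V.

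## II. New Result

The unknown is $x=(x_n)_{n\in\Omega}$, with $x_n\in\mathbb R^Q$ at each vertex $n$ of $\Omega=\bigcup_eS_e$. The numbers $Q$, $k$, $\beta$ and $\alpha\in[1/2,1)$ are fixed, and implied constants may depend on them. An *operation* is an exact arithmetic operation or comparison, an elementary function, the draw of a uniform random number, or the evaluation of one term.

**Assumption II.1** *(i) For every $e\in E$, $|S_e|\le k$ and $f_e:[-1,1]^{Q\times S_e}\to[-1,1]$ is continuous and convex.*

*(ii) We are given a binary tree whose leaves are the terms, called a dissection. For a node $v$, let $N_v$ be the number of terms below $v$. Let $\partial v$ be the set of vertices used both by a term below $v$ and by a term not below $v$; for a leaf, set $\partial e=S_e$. Each child of $v$ has at least $N_v/\beta$ terms, and*

$$|\partial v|\le\beta N_v^{\alpha}.$$

**Theorem II.2** *Under Assumption II.1, for $\varepsilon,p\in(0,1/2)$, a randomized algorithm returns $x\in[-1,1]^{Q\times\Omega}$ such that $F(x)\le\min F+\varepsilon$ with probability at least $1-p$. Its number of operations is*

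$$N^{\frac12+2\alpha-\frac{1-\alpha}{12}+o(1)}\,\log^{O(1)}\frac1{\varepsilon p}.\tag{3}$$

*The exponent is $35/24$ for $\alpha=1/2$ and $65/36$ for $\alpha=2/3$.*

The proof is given in Sections IV-B and V.

**Corollary II.3** *Let $g(x)=\sum_e g_e(x_{S_e})$, where the $g_e$ are convex and $L$-Lipschitz, $|S_e|\le k$, and Assumption II.1(ii) holds. Let $h(x)=\sum_n\iota_{C_n}(x_n)$, where the $C_n\subset[-R,R]^Q$ are nonempty closed convex sets, with projections computable in $O(1)$ operations. Let $\|y\|_\infty\le R$ and $L,R\ge1$.*

*With probability at least $1-p$, one can compute a feasible point within distance $\varepsilon$ of $\operatorname{prox}_{g+h}(y)$, or a point minimizing $g+h$ within $\varepsilon$. The cost is (3), with $LR/(\varepsilon p)$ in the logarithm.*

*Proof.* Set $M=2R\sqrt Q+NL$. On the box $[-R,R]^{Q\times\Omega}$, the function $\fr12\|x-y\|^2+g(x)$ is $M$-Lipschitz in each $x_n$. Add $\frac12\|x_n-y_n\|^2+M\operatorname{dist}(x_n,C_n)$ to one term containing $n$. Projecting every $x_n$ onto $C_n$ does not increase the resulting sum, so its minimum is the constrained one.

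Shift and rescale the terms, apply Theorem II.2 to reach accuracy $\varepsilon^2/2$, and project. Strong convexity gives the distance bound. For the second claim, omit the quadratic part. ∎

If there are no constraints, take for $C_n$ the cube of radius $\|y\|_\infty+NL$, which contains every component of $\operatorname{prox}_g(y)$.

## III. Interest in Image Processing and Optimization

**Example III.1 (Images and volumes)** Suppose that there is one term per pixel of an $m$-dimensional rectangular grid, $m\ge2$, supported on a stencil of bounded diameter. Halve the grid recursively across its longest side.

In any resulting box, a side that has been cut has at least a third of the length of the longest side. Each face created by a cut thus has $O(N_v^{1-1/m})$ pixels. Assumption II.1(ii) holds with $\alpha=1-1/m$.

**Example III.2 (Isotropic total variation)** By Corollary II.3, the Rudin–Osher–Fatemi problem [3],

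$$\underset{x}{\text{minimize}}\ \ \frac12\|x-y\|^2+\lambda\sum_n\sqrt{\|x_{n+(1,0)}-x_n\|^2+\|x_{n+(0,1)}-x_n\|^2},$$

is solved at high accuracy with exponent $35/24$, for grayscale or color images. One may add pixelwise constraints and further local Lipschitz convex penalties, such as norms of second-order differences. For volumes, the exponent is $65/36$.

**Example III.3 (Planar graphs)** Suppose that the bipartite incidence graph between terms and vertices is planar. Then a dissection with $\alpha=1/2$ can be built in $O(N\log^2N)$ operations, by the following argument in the style of [20].

Let $V$ be a set of terms. The separator theorem [19] splits $V$ into two balanced parts sharing $O(\sqrt{|V|})$ vertices. Applied recursively, it orders $V$ so that every initial segment shares $O(\sqrt{|V|})$ vertices with the rest of $V$, by a geometric sum. The same then holds for cyclic intervals.

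Assign each vertex of $\partial V$ to one term of $V$ that uses it. By sliding a cyclic interval of $\lfloor|V|/2\rfloor$ terms, we find one that receives half of $\partial V$, up to $O(k)$. This interval and its complement are the children of $V$. Each has at most $|\partial V|/2+O(\sqrt{|V|})$ boundary vertices. Since $1/2<1/\sqrt2$, induction gives $|\partial V|=O(\sqrt{|V|})$.

For instance, consider a feasible linear program $\min\{\langle c,x\rangle: Ax=b,\ \|x\|_\infty\le1\}$ with a planar incidence graph and $O(1)$ nonzeros per row. Minimize $\langle c,x\rangle+(1+2\|c\|_1/\varepsilon)\|Ax-b\|_1$ within $\varepsilon$. The result has cost at most the optimum plus $\varepsilon$, and $\|Ax-b\|_1\le\varepsilon$. The exponent is again $35/24$, with polylogarithmic dependence on the magnitude of the data.

## IV. Application to Depth Estimation

### A. Formulation

With $Q+1$ depth labels and assignment costs $\psi^{(q)}\in\mathbb R^\Omega$, the convex model of [1], [21] reads

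$$\underset{1=x^{(0)}\ge x^{(1)}\ge\dots\ge x^{(Q+1)}=0}{\text{minimize}}\ \sum_{q=1}^{Q+1}\Big(\langle\psi^{(q)},x^{(q-1)}-x^{(q)}\rangle+\lambda\operatorname{TV}(x^{(q-1)}-x^{(q)})\Big),\tag{4}$$

where TV is the isotropic total variation. By (2), the projection onto the constraint set of one pixel is an isotonic regression followed by clipping. Corollary II.3 therefore solves (4) with exponent $35/24$, for fixed $Q$.

### B. Algorithmic Strategies

We describe the algorithm for the general problem (1). From now on, $\tilde O$ hides powers of $\log(N/\varepsilon)$.

Fix $\rho\in[1,N^{1/6}]$. The *tiles* are the maximal nodes $T$ of the dissection with $N_T\le\rho$. Their number is $r=O(N/\rho)$. Set $d_T=Q|\partial T|$. For $z\in[-1,1]^{d_T}$, let $f_T(z)$ be the minimum over the box of the sum of the terms below $T$, subject to $x_{\partial T}=z$. This function is continuous and convex, $|f_T|\le N$, and

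$$\min F=\min_x\sum_Tf_T(x_{\partial T}).$$

Define the closed, pointed convex cone

$$\mathcal C_T=\operatorname{cl}\{(z,s,\tau):\ \tau>0,\ \|z\|_\infty\le\tau,\ s\ge\tau f_T(z/\tau)\},$$

of dimension $D_T=d_T+2$. The quantity that governs the number of iterations is

$$\nu=\sum_TD_T=O(N\rho^{\alpha-1}).\tag{5}$$

Let $\mathcal A$ be the affine space of families $X=(X_T)$ of the form $X_T=(x_{\partial T},s_T,1)$, and let $\mathcal L$ be its direction space. With $c_T=(0,1,0)$, the problem is to minimize $\langle c,X\rangle$ over $\mathcal A\cap\prod_T\mathcal C_T$.

For $\theta$ in the interior of the polar cone of $\mathcal C_T$, consider the probability law on $\mathcal C_T$ with density proportional to $e^{\langle\theta,\cdot\rangle}$. Denote its mean by $m_T(\theta)$ and its covariance by $H_T(\theta)$. We write $\|Y\|_H^2=\langle Y,HY\rangle$, and set

$$\mu=100\ln(6r),\quad\delta=\frac1{100\mu},\quad a=\frac\delta2,\quad\eta=\frac a{2\sqrt\nu},\quad t_0=\frac{\kappa\delta}{N^3},$$

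where $\kappa>0$ is a small enough constant. Let $I=\tilde O(\sqrt\nu)$ be the least integer with $(1+\eta)^It_0\ge4\nu/\varepsilon$, and let $J=1+\lceil\log_2I\rceil$.

To *refresh* a tile is to compute, at the current $\theta_T$, estimates $\bar m_T,\bar H_T$ such that

$$\|\bar m_T-m_T\|_{H_T^{-1}}\le\delta,\qquad(1-\delta)H_T\preceq\bar H_T\preceq(1+\delta)H_T.\tag{6}$$

---

**Algorithm 1** Path following with merged tiles

**Initialize** $t=t_0$ and, for every tile, $\theta_T=(0,-t_0,-d_T-1)$,

$$X_T=\bar m_T=(0,1/t_0,1),\qquad\bar H_T=\operatorname{diag}\Big(\tfrac{d_T+2}{3d_T+3}\mathrm{Id},\ t_0^{-2},\ \tfrac1{d_T+1}\Big).$$

**For** $i=1,\dots,I$:

1. Compute $\bar\gamma_T=\|X_T-\bar m_T\|_{\bar H_T^{-1}}$. Set $\bar w_T=e^{\mu\bar\gamma_T}$ if $\bar\gamma_T\ge1/\mu$, and $\bar w_T=0$ otherwise.
2. Set $\omega_T=\bar w_T/\|\bar w\|_2$ and $\xi_T=-a\,\omega_T(X_T-\bar m_T)/\bar\gamma_T$. Both are zero if $\bar w_T=0$.
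3. Find $\Delta X\in\mathcal L$ and $\Delta\theta\in\eta\theta+\mathcal L^\perp$ with $\Delta X_T-\bar H_T\Delta\theta_T=\xi_T$ for every $T$.
4. Replace $(X,\theta,t)$ by $(X+\Delta X,\theta+\Delta\theta,(1+\eta)t)$. Record $\bar u_{T,i}=\|\Delta\theta_T\|_{\bar H_T}$.
5. Refresh each tile for which $\sum_{i-2^j<i'\le i}\bar u_{T,i'}\ge\delta/(2J)$ for some $j\ge0$ such that $2^j$ divides $i$.

**Output** the boundary values in $X$, completed inside each tile to accuracy $\varepsilon/(2r)$.

---

**Proposition IV.1** *Let $W\ge\rho^{2\alpha}$. Suppose that the minimization defining any value $f_T(z)$ can be done within $\varepsilon'$, with failure probability at most $\varepsilon'$, in $O(W\log^{O(1)}(N/\varepsilon'))$ operations. Then, with probability at least $1/2$, Algorithm 1 returns an $\varepsilon$-minimizer of $F$ within*

$$N^{o(1)}\,\tilde O\Big(N^{\frac12+2\alpha}\rho^{-\frac{1-\alpha}2}+N\rho^{\frac{9\alpha}2-1}W\Big)\tag{7}$$

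*operations.*

To reach success probability $1-p$, make $O(\log(1/p))$ runs, abort those that exceed (7), and keep the best feasible output. We use the proposition twice.

- **Full splitting –** For $\rho=1$, the tiles are the terms and $W=1$. The exponent is $\frac12+2\alpha$.
- **Tile merging –** Take $\rho=N^{1/6}$. A tile with fixed boundary values satisfies Assumption II.1. Solving it by full splitting gives $W=\rho^{1/2+2\alpha+o(1)}$. The two terms of (7) then have exponents $(5+25\alpha)/12$ and $(11+13\alpha)/12$.

Since $\alpha\ge1/2$, the first of these two exponents dominates, and it equals the one in (3). Thus Proposition IV.1 implies Theorem II.2. On an image, merging reduces the number of iterations from $\tilde O(N^{1/2})$ to $\tilde O(N^{11/24})$.

### C. Scope

The result is asymptotic. The constants are large, we have not implemented the method, and we make no claim on bit complexity or on the optimality of the exponent. For submodular terms, the flow algorithms [5], [6] remain faster.

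## V. Appendix – Proof of Proposition IV.1

### A. The Barrier

Fix a tile and drop its index. The function $\Lambda(\theta)=\ln\int_{\mathcal C}e^{\langle\theta,Y\rangle}dY$ has gradient $m$ and Hessian $H$. It is a barrier for the polar cone [12]. It is self-concordant, because every centered log-concave variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [13].

Write $\|h\|=\|h\|_H$ for increments of $\theta$, and $\|Y\|_*=\|Y\|_{H^{-1}}$ for points. We use the following standard consequences [7, Ch. 2].

- **(a)** If $u=\|h\|<1$, then $\theta+h$ is in the domain of $\Lambda$, and
$$(1-u)^2H\preceq H(\theta+h)\preceq(1-u)^{-2}H,\qquad\|m(\theta+h)-m-Hh\|_*\le\frac{u^2}{1-u}.$$
- **(b)** If $\|Y-m\|_*<1$, then $Y\in\mathcal C$.
- **(c)** $\langle\theta,m\rangle=-D$ and $\|\theta\|=\|m\|_*=\sqrt D$.
- **(d)** If $Y\in\mathcal C$, then $\|Y\|_*\le-\langle\theta,Y\rangle$.

Here (b) is the first assertion of (a) for the conjugate of $\Lambda$. Fact (c) follows from $\Lambda(\sigma\theta)=\Lambda(\theta)-D\ln\sigma$. Fact (d) holds because $\langle\theta+h,Y\rangle\le0$ whenever $\|h\|<1$.

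Let us check that the initial estimates satisfy (6). At the initial $\theta$, the pair $(z,\tau)$ has density proportional to $\exp(-(d+1)\tau-t_0\tau f(z/\tau))$ on $\{\|z\|_\infty\le\tau\}$. The variable $t_0s-t_0\tau f(z/\tau)$ is an independent standard exponential.

If $f=0$, then $\tau$ is a Gamma variable with shape and rate $d+1$, and $z/\tau$ is uniform and independent of $\tau$. The mean and covariance are then exactly $\bar m$ and $\bar H$, and the covariance of $(z,t_0s,\tau)$ is at least $\mathrm{Id}/(3D)$.

In general, $|f|\le N$ and $\tau$ has an exponential tail. So every first or second moment of $(z,t_0s,\tau)$ differs from its value for $f=0$ by $O(t_0N)$. The errors in (6) are therefore $O(t_0ND^2)$, which is at most $\delta$ for small $\kappa$.

### B. Path Following

**Lemma V.1** *Let $k_i$ be the number of tiles refreshed at iteration $i$. As long as all past refreshes satisfy (6), we have*

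$$\gamma_T:=\|X_T-m_T(\theta_T)\|_*\le\frac1{100}\quad\text{for all }T,\qquad\sum_i\sqrt{k_i}\le3J^2I.$$

*If all refreshes and the final completions succeed, the output is an $\varepsilon$-minimizer.*

*Proof.* The relations $X\in\mathcal A$ and $\theta+tc\in\mathcal L^\perp$ hold initially and are preserved. Set $w_T=e^{\mu\gamma_T}$ and $\Phi=\sum_Tw_T$. We prove by induction that $\Phi\le6r$, which implies $\gamma_T\le1/100$. This holds initially, since $\gamma_T\le\delta$.

*Accuracy of old estimates.* The iterations since the last refresh of $T$, or since the start, form a disjoint union of at most $2J$ dyadic intervals. None of them triggered step 5. Hence $\theta_T$ has moved by at most $\delta$ in the norm of $\bar H_T$. By (6) and (a), at the start of an iteration,

$$\|\bar m_T-m_T\|_*\le3\delta,\quad(1-4\delta)H_T\preceq\bar H_T\preceq(1+4\delta)H_T,\quad|\bar\gamma_T-\gamma_T|\le4\delta.\tag{8}$$

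*Size of a step.* Choose coordinates in which $\bar H=\mathrm{Id}$, and let $P$ be the orthogonal projection onto $\mathcal L$. Step 3 has a unique solution, with $\Delta\theta=\eta P\theta-(\mathrm{Id}-P)\xi$. By (c) and (8),

$$\sum_T\bar u_{T,i}^2\le(1+4\delta)\eta^2\nu+a^2\le2a^2.$$

Set $u_T=\|\Delta\theta_T\|$. Then both $(\bar u_{T,i})_T$ and $(u_T)_T$ have Euclidean norm at most $2a=\delta$.

*One tile.* Suppose that $\omega_T>0$, so that $\bar\gamma_T\ge100\delta$. With $\sigma=a\omega_T/\bar\gamma_T\in[0,1]$,

$$X_T-m_T+\xi_T=(1-\sigma)(X_T-m_T)+\sigma(\bar m_T-m_T).$$

By (8), the norm of this vector is at most $\gamma_T-\sigma(\gamma_T-3\delta)\le\gamma_T-0.9\,a\omega_T$. This bound is trivial when $\omega_T=0$.

The new residual differs from this vector by $(\bar H_T-H_T)\Delta\theta_T$ and by the remainder in (a). These have total norm at most $6\delta u_T$. Passing to the norm at the new $\theta_T$ costs a factor of at most $1+2u_T$. Denoting new values by primes, we get

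$$\gamma_T'\le\gamma_T-0.9\,a\omega_T+(2\gamma_T+7\delta)u_T\le\gamma_T-0.9\,a\omega_T+0.03\,u_T.$$

*The potential.* Since $e^{-x+y}\le1-x/2+2y$ for $x,y\in[0,1]$, the Cauchy–Schwarz inequality gives

$$\Phi'\le\Phi-0.45\,\mu a\langle w,\omega\rangle+0.12\,\mu a\|w\|_2.$$

By (8), $w_T$ and $\bar w_T$ agree within a factor $e^{0.04}$ when $\bar w_T>0$, and $w_T<3$ otherwise. Hence $\langle w,\omega\rangle\ge0.92(\|w\|_2-3\sqrt r)$, and

$$\Phi'\le\Phi-\mu a\,(0.29\|w\|_2-1.25\sqrt r).$$

If $\|w\|_2\ge5\sqrt r$, then $\Phi'\le\Phi$. Otherwise $\Phi\le\sqrt r\|w\|_2<5r$, and $\mu a=1/200$ gives $\Phi'\le6r$. This completes the induction.

*Number of refreshes.* Over $2^j$ iterations, the vector of the sums tested in step 5 has Euclidean norm at most $2^j\delta$. So at most $4J^24^j$ tiles meet this test. If $2^j$ is the largest power of two dividing $i$, then $k_i\le6J^24^j$. There are at most $I/2^j$ such iterations and at most $J$ values of $j$. The bound on $\sum_i\sqrt{k_i}$ follows.

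*Final accuracy.* By (b), $X_T\in\mathcal C_T$. So the boundary values lie in the box, and $f_T(x_{\partial T})\le s_T$. Let $X^\star$ be optimal. Using $X-X^\star\in\mathcal L$, $\langle\theta,X^\star\rangle\le0$ and (c), we obtain

$$t\langle c,X-X^\star\rangle=\langle\theta,X^\star-X\rangle\le\sum_T\big(D_T+\gamma_T\sqrt{D_T}\big)\le2\nu.$$

At the end, $2\nu/t\le\varepsilon/2$. The completions add at most $\varepsilon/2$. ∎

### C. The Linear Systems

**Lemma V.2** *After a preprocessing of $N^{29\alpha/12+o(1)}$ operations, step 3 costs $\tilde O(N^{2\alpha})$ operations. Updating the data structure after $\ell\ge1$ tiles are refreshed costs $N^{2\alpha+o(1)}\sqrt\ell$ operations.*

*Proof.* For $1\le q\le b$, a matrix product with dimensions $b,b,q$, in any order, costs at most

$$b^{o(1)}\big(b^2+b^{23/12}q^{1/2}\big).\tag{9}$$

Indeed, its exponent is $2$ for $q\le b^{1/6}$ [22], is less than $29/12$ for $q=b$ [23], and is convex in $\log q/\log b$ [24]. Inversion has the same exponent as square multiplication.

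Step 3 amounts to finding $\Delta X\in\mathcal L$ with $\bar H^{-1}(\Delta X-\xi)-\eta\theta\in\mathcal L^\perp$. We solve this system by block elimination along the part of the dissection above the tiles.

For a tile, let $M_T$ be $\bar H_T^{-1}$ without the row and column of $\tau$. For any node $v$, let $\Sigma_v$ be the Schur complement of $M_v$ onto the variables of $\partial v$. Above the tiles, let $M_v$ be the sum of the matrices $\Sigma$ of the two children, indexed by the union of their boundaries. Every $M_v$ is positive definite, of order at most $b_v=\Theta(N_v^\alpha)$.

We store $M_v$, $M_v^{-1}$, $\Sigma_v$ and the inverse of the eliminated block of $M_v$. Forward and backward substitution then cost $O(b_v^2)$ per node. The tree has depth $O(\log N)$. Since $2\alpha\ge1$, the nodes at any one depth satisfy

$$\sum_vb_v^2=O(N^{2\alpha}).\tag{10}$$

This gives the cost of a solve. Together with (9), it also gives the cost of the preprocessing.

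For an update, suppose that $M_v$ changes by $UV^\top$, where $U$ and $V$ have $q\le b_v$ columns. The Woodbury formula gives the changes of the two stored inverses, as factored matrices of the same width. As $\Sigma_v$ is the inverse of a principal block of $M_v^{-1}$, one more application gives the change of $\Sigma_v$, again with width $q$. The cost is bounded by (9) with $b=b_v$. If $q>b_v$, we recompute the node from scratch and pass on the change with width at most $b_v$.

If $\ell_v$ refreshed tiles lie below $v$, the width at $v$ is thus $O(\ell_v\rho^\alpha)$. At any one depth, $\sum_v\ell_v\le\ell$. By Cauchy–Schwarz, (10) and $\rho\le N^{1/6}$,

$$\sum_vb_v^{23/12}(\ell_v\rho^\alpha)^{1/2}\le\Big(\sum_vb_v^2\Big)^{23/24}(\ell\rho^\alpha)^{1/2}=O(N^{2\alpha}\sqrt\ell).\qquad∎$$

### D. Refreshing a Tile

We use the following sampling theorem [25] (see also [26]). *Let $K$ be a convex body of dimension at most $D$ that contains the unit ball, and whose uniform law has second moment $O(D)$. A point within total variation $p_1$ of this law can be generated with an expected number $O(D^3\log^{O(1)}(D/p_1))$ of membership queries, and $O(D^2)$ operations per query.*

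The sampler is a random walk. Up to a fixed dilation, it queries only points proposed from a Gaussian law or uniformly in a ball, of width at least $(D/p_1)^{-O(1)}$. We need this property because our membership test is approximate.

**Lemma V.3** *Suppose that all previous refreshes satisfy (6), and let $p_0$ be any fixed positive power of $\varepsilon/(2N)$. A refresh can be done with failure probability at most $p_0$. The expected work before a failure is $\tilde O(D^4W)$.*

*Proof.* We first reduce the refresh to uniform sampling, and then control the effect of approximate values of $f$.

*Estimation.* The law with density proportional to $e^{\langle\theta,\cdot\rangle}$ on $\mathcal C$ is log-concave. A sample $Z$ therefore satisfies $\mathbb P(\|Z-m\|_*>\sigma\sqrt D)\le e^{1-\sigma}$ [27]. By truncation and the matrix Bernstein inequality [28], the empirical mean and covariance of $\tilde O(D/\delta^2)=\tilde O(D)$ independent samples satisfy (6) with probability at least $1-p_0/2$.

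*Sampling.* Since $\mathcal C$ is a cone, $Z$ has the law of $GY/D$. Here $G$ is a Gamma variable with shape $D$ and rate $1$, and $Y$ is independent of $G$ and uniform on

$$K=\{Y\in\mathcal C:\langle\theta,Y\rangle=-D\}.$$

Since $Y=\mathbb E[Z\mid Y]$, we have $\mathbb E\|Y-m\|_*^2\le D$. By (b), $K$ contains the unit ball of its hyperplane around $m$. By (d), $\|Y\|_*\le D$ on $K$.

Since the previous refresh, $\theta$ has moved by at most $2\delta$ in the norm of $\bar H$. So the old estimates are accurate within $O(\delta)$. By (c), the point $-D\bar m/\langle\theta,\bar m\rangle$ lies in the hyperplane, at distance $O(\delta)$ from $m$. With this point as origin and the norm $2\|\cdot\|_{\bar H^{-1}}$, the body $K$ satisfies the hypotheses of the sampling theorem. We run the sampler independently for each sample, with $\tilde O(D^4)$ expected queries in total.

*Approximate membership.* For a query $Y=(z,s,\tau)$, we test $\|z\|_\infty\le\tau$ exactly. If this holds with $\tau>0$, we compare $s$ with $\tau\tilde f$, where $f(z/\tau)\le\tilde f\le f(z/\tau)+\varepsilon'$ is given by the tile solver. A wrong answer implies that $Y\in K$ and $Y-\tau\varepsilon'c\notin\mathcal C$.

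We have $c\in\mathcal C$, so (d) gives $\|c\|_*\le t=O(\nu/\varepsilon)$. By Lemma V.1 and (b), the ball of radius $1/2$ around $X_T$ lies in $\mathcal C$. The linear form $\tau$ is nonnegative on this ball and equals $1$ at its center. Its norm is therefore at most $2$, and $\tau\le2D$ on $K$.

A wrong answer thus occurs only within distance $\zeta=2Dt\varepsilon'$ of the complement of $\mathcal C$. By (b) and convexity, such a point is not in $m+(1-2\zeta)(K-m)$. It is therefore within $4D\zeta$ of the relative boundary of $K$.

A Gaussian or ball proposal of width $\sigma$ falls that close to the boundary of a convex set with probability at most $D^{O(1)}\zeta/\sigma$. We choose $p_1$, and then $\varepsilon'$, as large enough fixed powers of $\varepsilon/(2N)$. A union bound over the proposals and the calls to the tile solver then couples our samples with exact independent samples, except with probability $p_0/2$. Each query costs $\tilde O(W+D^2)=\tilde O(W)$. ∎

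### E. Conclusion of the Proof

There are at most $rI$ refreshes and $r$ final completions, each using fresh randomness. For suitable $p_0$ and $\varepsilon'$, all of them succeed with probability at least $3/4$. The output is then correct by Lemma V.1. It remains to bound the expected work before the first failure.

Apart from the solves and refreshes, an iteration costs $\tilde O(\sum_TD_T^2)=\tilde O(N^{2\alpha})$. By Lemmas V.1 and V.2, all solves and updates together cost

$$N^{2\alpha+o(1)}\Big(I+\sum_i\sqrt{k_i}\Big)=N^{2\alpha+o(1)}\,\tilde O(\sqrt\nu).$$

By (5), this is bounded by the first term of (7). So is the preprocessing, because $(N\rho^{\alpha-1})^{1/2}\ge N^{5/12}$.

Since $k_i\le r$, the number of refreshes is

$$\sum_ik_i\le\sqrt r\sum_i\sqrt{k_i}=\tilde O(\sqrt{r\nu})=\tilde O(N\rho^{\alpha/2-1}).$$

By Lemma V.3, each costs $\tilde O(\rho^{4\alpha}W)$ in expectation. This gives the second term of (7), which also covers the final completions.

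By Markov's inequality, this work exceeds four times its expectation with probability at most $1/4$. The algorithm therefore succeeds within (7) with probability at least $1/2$. ∎
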